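# On Stopping Tolerances and Saddle Points in Variable-Sample Methods for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-sample methods solve a sequence of sample average problems with warm starts, and increase the sample size $N$ once an optimality function is within $\Delta(N)$ of zero. We ask when such methods avoid saddle points, given only that the solver is a descent method. We consider smooth random functions with bounded derivatives and an unconstrained saddle point at which the Hessian and the gradient covariance are nonsingular. If the sample sizes grow geometrically, the threshold is $\Delta(N)\asymp\log\log N/N$. For tolerances of smaller order, every descent solver avoids the saddle point almost surely. For tolerances of larger order, some descent solver converges to it from an open set, with high probability when the first sample is large. If the sample sizes grow polynomially, in large enough increments, and $\Delta(N)\asymp N^{-a}$, we compute the critical exponent $a$ exactly for every instance. Under geometric growth, one active noisy constraint removes the guarantee at every tolerance.

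**Keywords:** Stochastic programming; optimality functions; retrospective approximation; saddle points; lower bounds.

## 1 Introduction

We consider the problem
$$P:\quad \min_{x\in\mathbb R^n}\{f^0(x)\mid f^j(x)\le 0,\ j\in\mathbf q\},$$
where $\mathbf q=\{1,\dots,q\}$ and the functions $f^j(x)=E[F^j(x,\omega)]$ may be nonconvex. Replacing the expectations by averages over $N$ sample points gives a problem $P_N$.

Royset [15], building on Polak [14], approximately solves a sequence of such problems. Each stage starts from the output of the previous one and ends when the optimality function of $P_N$ is within a tolerance $\Delta(N)$ of zero. The solver is a black box. By Theorem 4 of [15], if the solver is convergent and the iterates are bounded, then any tolerances $\Delta(N)\to0$ and any increasing sample sizes lead to Fritz-John (FJ) points. An FJ point may be a saddle point. We study how far this conclusion can be improved while the solver remains a black box.

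Methods of this type are also known as retrospective approximation. Pasupathy [12] studies the choice of parameters and balances the solver error against the sampling error, which in our notation means $\Delta(N)\asymp1/N$. Later work treats smooth nonconvex problems [11] and deterministic constraints [3, 5]. To our knowledge, none of these analyses excludes saddle points.

Two other lines of work do exclude them. Bastin, Cirillo, and Toint [1] show that second-order solutions of $P_N$ accumulate at second-order points of $P$; see also Mei, Bai, and Montanari [10]. This requires a solver that delivers second-order solutions. Avoidance theorems for stochastic approximation [4, 13] and for randomly initialized first-order methods [9] rely on the form of the iteration. They do not cover, for example, an arbitrary quasi-Newton method with a line search. For nonsmooth random functions, sampling can also create spurious local minimizers [7, 17]. That effect does not arise here.

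We assume only that the solver does not look at future sample points and does not return a point worse than its starting point. In deterministic optimization, descent alone cannot exclude saddle points. Under sampling it can: the saddle point of $P_N$ moves with $N$, and following it may require going uphill.

The paper makes three contributions.

1. For unconstrained problems and geometric sample growth, we show that the threshold for avoiding a nondegenerate saddle point is $\Delta(N)\asymp\log\log N/N$. The balanced tolerance $1/N$ is therefore safe for every descent solver, while $N^{-1/2}$ is not.
2. For sample sizes of order $k^p$ at stage $k$, with large enough increments, and $\Delta(N)\asymp N^{-a}$, we show that the critical exponent is
$$a^*=1+\frac1p\cdot\frac{\chi}{2+\chi},\qquad \chi=\max\{\operatorname{tr}(H^{-1}V),0\}\,(\lambda_n-\lambda_1).\tag{1}$$
Here $H$ is the Hessian and $V$ the gradient covariance at the saddle point, and $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $V^{-1}H$. This is the main result. In particular, the balanced tolerance is not safe when $\operatorname{tr}(H^{-1}V)>0$.
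3. For geometric growth, we show that no tolerance gives such a guarantee at a nondegenerate Karush-Kuhn-Tucker (KKT) point where a noisy constraint is active.

The trace in (1) is the one in Takeuchi's information criterion [16]. Our proof uses power-type Lyapunov functions in the manner of Lamperti [8].

Section 2 states the model. Sections 3 and 4 treat geometric and polynomial growth, Section 5 treats constraints, and Section 6 gives examples.

## 2 Descent Solvers and Sample Saddle Points

Let $\omega_1,\omega_2,\dots$ be independent copies of $\omega$, and let each $F^j(\cdot,\omega)$ be continuously differentiable. We set $f_N^j(x)=N^{-1}\sum_{l\le N}F^j(x,\omega_l)$ and $\psi_N^+(x)=\max\{0,f_N^1(x),\dots,f_N^q(x)\}$. The optimality function of $P_N$ is
$$\theta_N(x)=-\min_{\mu}\Big\{\psi_N^+(x)-\sum_{j\in\mathbf q}\mu^jf_N^j(x)+\tfrac12\Big\|\sum_{j=0}^q\mu^j\nabla f_N^j(x)\Big\|^2\Big\},$$
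where $\mu$ ranges over the unit simplex in $\mathbb R^{q+1}$.

A *schedule* is a sequence of positive integers $N_1<N_2<\cdots$, with increments $m_k=N_{k+1}-N_k$. We study Algorithm 1 of [15] stage by stage.

**Algorithm 1**

**Input.** A schedule, positive tolerances $\Delta(N)\to0$, a first stage $k_0$, and a point $\bar x$.

**Step 0.** Set $k=k_0$ and $x_{k_0-1}=\bar x$.

**Step 1.** Apply a solver to $P_{N_k}$, starting from $x_{k-1}$, to obtain $x_k$ with $\theta_{N_k}(x_k)\ge-\Delta(N_k)$ and $\psi^+_{N_k}(x_k)\le\Delta(N_k)$.

**Step 2.** Increase $k$ by one and go to Step 1. □

Except in Section 5, we take $q=0$, drop the superscript $0$, and assume that $F(\cdot,\omega)$ is bounded below. The test in Step 1 then reads
$$\tfrac12\|\nabla f_{N_k}(x_k)\|^2\le\Delta(N_k).\tag{2}$$
Let $\mathcal F_k$ be generated by $\omega_1,\dots,\omega_{N_k}$ and any internal randomness of the solver, which is independent of the sample. We write $E_k$ for expectation given $\mathcal F_k$.

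**Definition 1.** A *descent solver* returns an $\mathcal F_k$-measurable point $x_k$ that satisfies (2) and
$$f_{N_k}(x_k)\le f_{N_k}(x_{k-1}).\tag{3}$$

Every monotone line-search or trust-region method that is run until (2) holds is a descent solver. A point satisfying (2) and (3) always exists, by Ekeland's principle. The solvers constructed below return any such point when their own rule does not apply.

**Definition 2.** Fix a schedule and tolerances. A point $\hat x$ is *avoided* if $\operatorname{Prob}[x_k\to\hat x]=0$ for every descent solver, every $\bar x$, and every $k_0$. It is a *trap* if there are a descent solver and a neighborhood of $\hat x$ such that, for every $\bar x$ in that neighborhood with $f(\bar x)>f(\hat x)$, we have $\operatorname{Prob}[x_k\to\hat x]\to1$ as $k_0\to\infty$.

**Assumption 1.** *The following hold at $\hat x$.*

(i) *On a neighborhood of a closed ball $\mathbb B$ centered at $\hat x$, every $F(\cdot,\omega)$ is three times continuously differentiable. Its values and its derivatives up to order three are bounded there by a constant $L$.*

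(ii) *$\nabla f(\hat x)=0$, and $H=\nabla^2f(\hat x)$ is nonsingular and has a negative eigenvalue.*

(iii) *The covariance matrix $V$ of $\nabla_xF(\hat x,\omega)$ is positive definite.*

We put $T=\operatorname{tr}(H^{-1}V)$ and use a prime for transposition. With $\lambda_i$ as in (1), we have $\lambda_1<0$ and
$$\lambda_1\,d'Vd\le d'Hd\le\lambda_n\,d'Vd,\qquad d\in\mathbb R^n.\tag{4}$$

In the proofs we take $\hat x=0$. We also shrink $\mathbb B$ so that its radius is at most $\nu/(4L)$, where $\nu$ is the smallest singular value of $H$. The letters $c$ and $C$ denote positive constants that may change from line to line. Let $r_k=(\log N_k/N_k)^{1/2}$.

**Lemma 1.** *Under Assumption 1, there are events $G_k\in\mathcal F_k$, with $\operatorname{Prob}[G_k^c]=O(N_k^{-2})$, on which the following hold for large $k$.*

(i) *$\nabla^2f_{N_k}(x)=H+O(r_k+\|x\|)$ on $\mathbb B$. The function $f_{N_k}$ has a unique stationary point $s_k$ in $\mathbb B$, and $\|s_k\|\le C\|\nabla f_{N_k}(0)\|=O(r_k)$.*

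(ii) *For $x\in\mathbb B$, let $d=x-s_k$, $g=\nabla f_{N_k}(x)$, and $e_k(x)=f_{N_k}(x)-f_{N_k}(s_k)$. Then $\|g\|\asymp\|d\|$ and*
$$2e_k(x)=d'Hd+O\big((r_k+\|x\|)\|d\|^2\big)=g'H^{-1}g+O\big((r_k+\|x\|)\|g\|^2\big).\tag{5}$$

(iii) *Let $V_k$ be the average of $\nabla_xF(s_k,\omega_l)\nabla_xF(s_k,\omega_l)'$ over $l\le N_k$. Let $u_k^+$ maximize, and $u_k^-$ minimize, $u'\nabla^2f_{N_k}(s_k)u$ subject to $u'V_ku=1$. Then*
$$(u_k^\pm)'Vu_k^\pm=1+O(r_k),\quad (u_k^+)'Hu_k^+=\lambda_n+O(r_k),\quad (u_k^-)'Hu_k^-=\lambda_1+O(r_k).$$

**Proof:** Let $G_k$ be the event that the sample averages of $\nabla_xF$, $\nabla_x^2F$, and $\nabla_xF\nabla_xF'$ at $0$ are within $C_0r_k$ of their means. For large $C_0$, Hoeffding's inequality gives the probability bound.

On $G_k$, for large $k$ and $x\in\mathbb B$,
$$\|\nabla^2f_{N_k}(x)-H\|\le C_0r_k+L\|x\|\le\nu/2.$$
Hence $x\mapsto x-H^{-1}\nabla f_{N_k}(x)$ is a contraction of $\mathbb B$ with modulus $1/2$, which gives (i). The same bound gives $\frac\nu2\|d\|\le\|g\|\le L\|d\|$, and (5) follows from Taylor's formula. Part (iii) holds because $V_k=V+O(r_k)$ and $\nabla^2f_{N_k}(s_k)=H+O(r_k)$. □

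We call $e_k(x)$ the *excess* of $x$. Almost surely, $G_k$ occurs for all large $k$, and $e_k(\bar x)\to f(\bar x)-f(\hat x)$ for fixed $\bar x\in\mathbb B$. On $G_k$, Newton's method converges to $s_k$ from any point of $\mathbb B$. A solver can therefore compute $s_k$ and $u_k^\pm$ without knowing $\hat x$, $H$, or $V$.

## 3 Geometric Schedules

A schedule is *geometric* if $1<\inf_kN_{k+1}/N_k\le\sup_kN_{k+1}/N_k<\infty$. The doubling rule in Example 4 of [15] is of this kind.

**Theorem 1.** *Suppose that Assumption 1 holds.*

(i) *If the schedule is geometric and $N\Delta(N)/\log\log N\to0$, then $\hat x$ is avoided.*

(ii) *If $H$ is indefinite and $N\Delta(N)/\log\log N\to\infty$, then $\hat x$ is a trap for every schedule.*

**Proof:** Let $\ell_k=\log\log N_k/N_k$.

First, we prove (i). Put $w_k=\nabla f_{N_{k+1}}(0)-\nabla f_{N_k}(0)$ and $\varsigma_k^2=1/N_k-1/N_{k+1}$. Then $\varsigma_k^2\log k\asymp\ell_k$.

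Partial sums of independent, identically distributed, bounded, centered vectors can be coupled with a Brownian motion $W$ of the same covariance so that the error after $N$ terms is $o(N^{1/4})$ almost surely [6]. We apply this to $\nabla_xF(0,\omega_l)$. Since $t\mapsto tW(1/t)$ is again a Brownian motion, $w_k=\varsigma_k(\zeta_k+o(1))$ with independent $\zeta_k\sim\mathcal N(0,V)$.

Choose $v$ with $v'H^{-1}v<0$ and $v'V^{-1}v=1$. Then
$$\operatorname{Prob}\big[\|\zeta_k-v\sqrt{\log k}\|\le1\big]\ge c\,k^{-1/2}e^{-C\sqrt{\log k}}.$$
By the second Borel-Cantelli lemma, almost surely there are infinitely many $k$ with
$$\|w_k/\varsigma_k-v\sqrt{\log k}\|\le2.\tag{6}$$

Suppose that $x_k\to0$. By (2) and Lemma 1, $\|x_k\|=O(r_k)$, and therefore
$$\nabla f_{N_{k+1}}(x_k)=\nabla f_{N_k}(x_k)+w_k+O(r_k^2)=w_k+o(\sqrt{\ell_k}).$$
For large $k$ satisfying (6), equation (5) gives $e_{k+1}(x_k)\le-c\ell_k$. On the other hand, (2) and (5) give $|e_{k+1}(x_{k+1})|\le C\Delta(N_{k+1})=o(\ell_k)$. This contradicts (3).

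Second, we prove (ii). Let $\rho_k=(\ell_k\Delta(N_k))^{1/4}$, so that $\ell_k=o(\rho_k^2)$ and $\rho_k^2=o(\Delta(N_k))$. The solver returns $s_k+\rho_ku_k^+$ at the first stage and whenever the warm start fails (2). Otherwise it returns the warm start.

By Lemma 1 and the law of the iterated logarithm, the following hold with probability tending to one as $k_0\to\infty$:

- $G_k$ occurs and $\|s_k\|\le C\sqrt{\ell_k}$ for all $k\ge k_0$;
- $e_{k_0}(\bar x)\ge(f(\bar x)-f(0))/2$.

On this event, for large $k_0$, each point $s_k+\rho_ku_k^+$ satisfies (2) and has excess $O(\rho_k^2)$. In particular, (3) holds at the first stage.

Suppose that the warm start $x=s_j+\rho_ju_j^+$ fails (2) at a stage $k>j$. Then $x-s_k=\rho_j(u_j^++o(1))$ as $j\to\infty$, uniformly in $k$. Since $\lambda_n>0$, equation (5) gives
$$e_k(x)\ge c\|x-s_k\|^2\ge c\|\nabla f_{N_k}(x)\|^2\ge c\Delta(N_k).$$
This is larger than the excess of $s_k+\rho_ku_k^+$, so (3) holds. The iterates stay in $\mathbb B$ and satisfy (2), so they converge to $0$. □

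## 4 Polynomial Schedules

A schedule is *polynomial of degree $p\ge1$* if $m_k\asymp k^{p-1}$, in which case $N_k\asymp k^p$. The rule in Examples 5 and 6 of [15], which eventually adds $10^4$ sample points per stage, has degree one.

**Theorem 2.** *Suppose that Assumption 1 holds, the schedule is polynomial of degree $p$, and $\Delta(N)=\delta N^{-a}$ with $\delta,a>0$. Let $a^*$ be given by (1).*

(i) *There is an integer $m^*$, depending only on the problem instance, such that $\hat x$ is avoided if $a>a^*$ and $m_k\ge m^*$ for all large $k$.*

(ii) *If $H$ is indefinite and $a<a^*$, then $\hat x$ is a trap.*

The condition on $m_k$ holds automatically when $p>1$. Example 1 shows that it cannot be dropped when $p=1$.

The proof rests on a description of how the excess changes in one stage. Let $\sigma_k=k^{-(p+1)/2}$ and $t_k=m_k/(N_{k+1}\sigma_k)^2$, so that $t_k\asymp1$. On $G_k$, define
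$$\xi_k=\frac1{N_{k+1}\sigma_k}\sum_{l=N_k+1}^{N_{k+1}}\big(\nabla_xF(s_k,\omega_l)-\nabla f(s_k)\big),$$
and set $\xi_k=0$ elsewhere. Given $\mathcal F_k$, and on $G_k$, this vector has mean zero and covariance $t_k(V+o(1))$. It is uniformly sub-Gaussian by Hoeffding's inequality.

**Lemma 2.** *Suppose that Assumption 1 holds and the schedule is polynomial of degree $p$. Let $b\in(0,1/2)$ and $C_1>0$. There are deterministic $\eta_k\to0$ such that the following hold for large $k$ and every $x=s_k+\sigma_kD$ with $\|D\|\le C_1k^b$. On $G_k$, the scaled excess $X=2e_k(x)/\sigma_k^2$ satisfies*
$$|X-D'HD|\le\eta_k\|D\|^2.\tag{7}$$
*On $G_k\cap G_{k+1}$,*
$$X+Y^-\le2e_{k+1}(x)/\sigma_{k+1}^2\le X+Y^+,\tag{8}$$
*where $Y^\pm=2\langle\xi_k,D\rangle+\xi_k'H^{-1}\xi_k\pm\eta_k(1+\|\xi_k\|^2)$.*

**Proof:** Inequality (7) follows from (5).

Write $f_{N_{k+1}}=(N_k/N_{k+1})f_{N_k}+\Phi$, where $\Phi$ collects the new sample points. Then $\|\nabla^2\Phi\|=O(1/k)$ on $\mathbb B$. Since $\|\nabla f(s_k)\|=O(r_k)$,
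$$\nabla f_{N_{k+1}}(s_k)=\nabla\Phi(s_k)=\sigma_k\xi_k+\frac{m_k}{N_{k+1}}\nabla f(s_k)=\sigma_k\big(\xi_k+O(\sqrt{\log k/k})\big).$$
We have the identity
$$e_{k+1}(x)=\frac{N_k}{N_{k+1}}e_k(x)+[\Phi(x)-\Phi(s_k)]+e_{k+1}(s_k).$$
After multiplication by $2/\sigma_k^2$, the three terms on the right become
$$X+O(\|D\|^2/k),\qquad 2\langle\xi_k,D\rangle+O\big(\|D\|\sqrt{\log k/k}+\|D\|^2/k\big),$$
and, by (5), $\xi_k'H^{-1}\xi_k+o(1)(1+\|\xi_k\|^2)$.

Replacing $\sigma_k$ by $\sigma_{k+1}$ adds $O((1+\|D\|^2+\|\xi_k\|^2)/k)$. Since $b<1/2$, every error is $o(1)(1+\|\xi_k\|^2)$. □

Whatever $\mathcal F_k$-measurable $D$ the solver selects,
$$E_kY^\pm=t_kT+o(1).\tag{9}$$

The following heuristic explains (1). The solver cannot change the drift (9). It can change the variance, which is about $4t_kD'VD$, by moving along a level set. If $T>0$, it does best to minimize the variance. By (4), the minimum is $4t_kX/\lambda_n$ for $X>0$ and $4t_kX/\lambda_1$ for $X<0$. A walk with this drift and variance, capped at $B$, needs about $B^{1+\chi/2}$ steps to fall below $-B$. The test (2) allows $B\asymp k^{1-p(a-1)}$, and $B^{1+\chi/2}\asymp k$ gives $a=a^*$.

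**Proof of Theorem 2:** See the Appendix. □

The avoidance statements give a second-order version of Theorem 4 of [15].

**Corollary 1.** *Suppose that Assumption 1(i) holds on every ball. Suppose also that the stationary points of $f$ have nonsingular Hessians and distinct function values, and that the gradient covariance is positive definite at those that are not local minimizers. Let one of the following hold:*

(a) *the schedule is geometric and $\Delta(N)=o(\log\log N/N)$;*

(b) *the schedule is polynomial of degree $p>1$ and $\Delta(N)=O(N^{-1-1/p})$.*

*Then, for every descent solver, almost surely $\{x_k\}$ is either unbounded or converges to a strict local minimizer of $f$.*

**Proof:** Almost surely, $f_N\to f$ and $\nabla f_N\to\nabla f$ uniformly on bounded sets. Suppose that $\{x_k\}$ is bounded. By (2), its accumulation points are stationary, and by nondegeneracy there are finitely many of them.

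Let $y_k$ be one that is nearest to $x_k$. Then $x_k-y_k\to0$, and (3) gives $f(y_k)\le f(y_{k-1})+o(1)$. The finitely many values are distinct, so $y_k$ is eventually constant and $\{x_k\}$ converges.

The stationary points form a countable set. By Theorem 1(i), or by Theorem 2(i) and $a^*<1+1/p$, each one that is not a local minimizer is the limit with probability zero. □

## 5 Expectation Constraints

We now let $q\ge1$. A warm start may then be infeasible, so we measure descent by the exact penalty function $\Pi_N=f_N^0+\pi\psi_N^+$.

**Theorem 3.** *Suppose that $F^0,\dots,F^q$ satisfy Assumption 1(i) at a KKT point $\hat x$ of $P$ with active set $J$, and that:*

- *the active gradients are linearly independent and the multipliers $\hat\mu^j$, $j\in J$, are positive;*
- *the Hessian of the Lagrangian is nonsingular, with any inertia, on the subspace orthogonal to the active gradients;*
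- *$F^i(\hat x,\omega)$ has positive variance for some $i\in J$.*

*Let the schedule be geometric and $\pi>\sum_{j\in J}\hat\mu^j$. Then there are $\mathcal F_k$-measurable points $s_k$ such that, almost surely, $s_k\to\hat x$ and, for all large $k$,*
$$\theta_{N_k}(s_k)=\psi^+_{N_k}(s_k)=0,\qquad \Pi_{N_{k+1}}(s_{k+1})<\Pi_{N_{k+1}}(s_k).$$

**Proof:** The KKT equations for the active set $J$ have a nonsingular Jacobian at $(\hat x,\hat\mu)$. We apply the contraction argument of Lemma 1 to them. Outside an event in $\mathcal F_k$ of probability $O(N_k^{-2})$, their sample version has a solution $(s_k,\mu_k)$ within $O(r_k)$ of $(\hat x,\hat\mu)$, and the other sample constraints are negative on a fixed neighborhood of $\hat x$. For large $k$, $s_k$ is then a KKT point of $P_{N_k}$, which gives the two equalities.

Let $z^j=f^j_{N_{k+1}}(s_k)$ and $\bar z=\max\{0,\max_{j\in J}z^j\}$. The sample Lagrangian with multipliers $\mu_{k+1}$ is stationary at $s_{k+1}$. Hence
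$$f^0_{N_{k+1}}(s_k)+\sum_{j\in J}\mu_{k+1}^jz^j-f^0_{N_{k+1}}(s_{k+1})=O(r_k^2),$$
and consequently
$$\begin{aligned}\Pi_{N_{k+1}}(s_k)-\Pi_{N_{k+1}}(s_{k+1})&=\Big(\pi-\sum_{j\in J}\mu_{k+1}^j\Big)\bar z+\sum_{j\in J}\mu_{k+1}^j(\bar z-z^j)+O(r_k^2)\\&\ge c|z^i|-Cr_k^2.\end{aligned}$$
Descent can therefore fail only if $|N_{k+1}z^i|\le C\log N_k$.

Since $f^i_{N_k}(s_k)=0$, the quantity $N_{k+1}z^i$ is the sum of $F^i(s_k,\omega_l)$ over the $m_k$ new sample points. Given $\mathcal F_k$, these terms are independent, identically distributed, and bounded, with variance at least $c$. By the Berry-Esseen theorem, the failure probability is $O(N_k^{-1/2}\log N_k)$. This is summable, and the Borel-Cantelli lemma completes the proof. □

Thus exact solutions that decrease the penalty function from stage to stage can converge to $\hat x$, even when $\hat x$ maximizes $f^0$ locally on the active manifold. Noise in the constraint supplies a first-order decrease, which pays for the second-order cost of following $\hat x$.

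## 6 Examples

In both examples $x=(y,z)\in\mathbb R^2$, and $\bar\omega_N$ is the sample mean. We specify $F$ near the origin and extend it smoothly so that it is bounded below.

### 6.1 Example 1: Range of the Exponent and Small Increments

Let $F(x,\omega)=\frac12(y^2-z^2)-\langle\omega,x\rangle$, with $\omega$ uniform on the four points $(\pm\gamma,\pm1)$ and $\gamma>1$. Then $T=\gamma^2-1$ and $\chi=\gamma^2-\gamma^{-2}$. For $\gamma=2$, this gives $a^*=1+15/(23p)$. As $\gamma$ varies, $a^*$ takes every value in $(1,1+1/p)$. Hence $1+1/p$ is the smallest exponent that guarantees avoidance on all instances when $p>1$.

Now let $N_k=k$. Then $s_k=H^{-1}\bar\omega_k$, and
$$w=\nabla f_{k+1}(s_k)=(\bar\omega_k-\omega_{k+1})/(k+1).$$
If $\|\bar\omega_k\|_\infty<(\gamma-1)/2$, then $w'H^{-1}w>0$. The Newton direction is then a descent direction. The full step satisfies the Armijo condition with any parameter up to $1/2$, and it lands on $s_{k+1}$.

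For large $k_0$, the same is true with high probability of the first step from a nearby $\bar x$ with $f(\bar x)>0$. So the origin is a trap for every tolerance, and the solver is Newton's method with a line search.

### 6.2 Example 2: A Singular Hessian

Let $F(x,\omega)=\frac14y^4-\frac12z^2-\langle\omega,x\rangle$, with $\omega$ uniform on $\{-1,1\}^2$, and let $N_k=2^k$. All of Assumption 1 holds except that $H$ is singular.

Let $s_k=(y_k,z_k)$ be the stationary point of $f_{N_k}$ near the origin. Put $N=N_k$ and $(w_y,w_z)=\bar\omega_{2N}-\bar\omega_N$. Then $w_y=y_{k+1}^3-y_k^3$. Between $y_k$ and $y_{k+1}$, the second derivative of $y^4/4$ lies between $0$ and $3\max\{y_k^2,y_{k+1}^2\}$. Therefore
$$f_{2N}(s_k)-f_{2N}(s_{k+1})\ge\frac{w_y^2}{6\max\{y_k^2,y_{k+1}^2\}}-\frac{w_z^2}2.$$

Since $2Nw_y$ is a sum of $2N$ independent signs, $\operatorname{Prob}[|w_y|\le N^{-0.6}]=O(N^{-0.1})$, which is summable in $k$. Almost surely, the entries of $\bar\omega_N$ and $\bar\omega_{2N}$ are eventually at most $N^{-0.48}$ in absolute value. The right-hand side is then eventually at least $N^{-0.88}/6-2N^{-0.96}>0$. The origin is again a trap for every tolerance, so nonsingularity of $H$ is needed in Theorem 1(i).

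## 7 Conclusions

For smooth unconstrained problems with nondegenerate Hessians and noise, the stopping tolerance can force every descent solver away from saddle points. We have identified the required order for geometric schedules, and the exact exponent for polynomial schedules with large enough increments. Under geometric growth, an active noisy constraint removes this guarantee.

The solvers in Theorems 1(ii) and 2(ii) are designed to follow the saddle point. They show the limits of a black-box analysis and do not predict the behavior of a particular code. We have not decided the boundary cases $a=a^*$ and $\Delta(N)\asymp\log\log N/N$, and we have not treated the nonsmooth random functions allowed in [15].

## Appendix

Both parts of Theorem 2 use the following construction. For a positive, bounded, piecewise continuous function $h$ on $\mathbb R$, let
$$S(z)=\exp\Big(-\int_0^zh\Big),\qquad \phi(z)=-\int_0^zS,\qquad R_X(y)=\int_0^y\Big(1-\frac{S(X+u)}{S(X)}\Big)du.$$
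Then $\phi$ is convex and decreasing, and
$$\phi(X+y)-\phi(X)=S(X)\,[R_X(y)-y].\tag{10}$$
The function $R_X$ is nonnegative and increases with $|y|$ on each half-line. For $\ell>0$, elementary bounds on the exponential give
$$R_X(y)\ge\tfrac12h_0e^{-h_0\ell}\min\{|y|,\ell\}^2\quad\text{if }h\ge h_0\text{ on }[X-\ell,X+\ell],\tag{11}$$
$$R_X(y)\le\tfrac12h_0e^{h_0\ell}y^2\quad\text{if }h\le h_0\text{ on }[X-\ell,X+\ell]\text{ and }|y|\le\ell.\tag{12}$$

Let $b_a=(1-p(a-1))/2$, so that $\sqrt{\Delta(N_k)}/\sigma_k\asymp k^{b_a}$. The number $b_a$ decreases in $a$ and equals $1/(2+\chi)$ at $a=a^*$. We write $D_k$, $X_k$, and $Y_k^\pm$ for the quantities of Lemma 2 at $x=x_k$.

**Proof of Theorem 2(i).** Fix $b$ with $\max\{0,b_a\}<b<1/(2+\chi)$. Choose $\alpha,\beta>0$ such that
$$2\alpha>\max\{T,0\}\lambda_n,\qquad 2\beta>\max\{T,0\}|\lambda_1|,\qquad b(2+2\alpha+2\beta)<1.$$
If $G_k$ occurs and $x_k\in\mathbb B$, then (2) gives $\|D_k\|\le Ck^b$, so Lemma 2 applies. Steps 1 and 2 concern this event, for large $k$.

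*Step 1: the excess can always decrease.* We claim that there are $m^*$ and $c_0\in(0,1]$ such that, if $m_k\ge m^*$,
$$\operatorname{Prob}[Y_k^+\le-c_0\mid\mathcal F_k]\ge c_0.\tag{13}$$

Let $Q$ be a closed ball on which $v'H^{-1}v\le-1$, and let $2\varrho>0$ be its $\mathcal N(0,V)$-measure. Intersect each of $Q$ and $-Q$ with $\{v:\langle v,D_k\rangle\le0\}$. By symmetry, one of these two convex sets has measure at least $\varrho$.

We use the multivariate Berry-Esseen theorem [2]. For a normalized sum of $m$ independent copies of a centered vector $Z$ with identity covariance, it bounds the error of the normal approximation on convex sets by $C_nE\|Z\|^3/\sqrt m$. Hence $\xi_k/\sqrt{t_k}$ lies in the chosen set with conditional probability at least $\varrho-C/\sqrt{m_k}-o(1)$, where $C$ depends only on the instance. This exceeds $\varrho/2$ for a suitable $m^*$. On that event $Y_k^+\le-t_k+o(1)$, which proves (13).

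*Step 2: a drift inequality.* For constants $M\ge1$ and $\kappa\ge\max\{\alpha,\beta\}$, let
$$h(z)=\begin{cases}\alpha/z,&z>M+1,\\ \kappa,&|z|\le M+1,\\ \beta/|z|,&z<-M-1.\end{cases}$$
We show that $M$ and $\kappa$ can be chosen so that
$$E_k\phi(X_k+Y_k^+)\ge\phi(X_k)+cS(X_k).\tag{14}$$
We drop the index $k$ from $D$, $X$, $Y^+$, and $\xi$. By (9) and (10), it suffices to prove $E_kR_X(Y^+)\ge t_kT+c$.

Suppose that $X\ge M$, and let $\epsilon\in(0,1/2)$. By (4) and (7), $X\le(\lambda_n+o(1))D'VD$. Hence $\lambda_n>0$, and there is a $\vartheta\in(0,1]$ with $\vartheta^2D'VD=(1-\epsilon)X/\lambda_n$. The variable $U=2\vartheta\langle\xi,D\rangle$ satisfies
$$E_kU^2=(4+o(1))\,t_k(1-\epsilon)X/\lambda_n,\qquad E_kU^4\le CX^2.$$
Moreover,
$$|U|\le\min\{|Y^+|,\epsilon X\}+\frac{U^2}{\epsilon X}+C(1+\|\xi\|^2).$$
The last two terms have conditional $L^2$-norm at most $C/\epsilon$. We apply Minkowski's inequality, and then (11) with $\ell=\epsilon X$ and $h_0=\alpha/((1+\epsilon)X)$. This gives
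$$E_kR_X(Y^+)\ge\frac{2\alpha t_k}{\lambda_n}-C\epsilon-\frac{C}{\epsilon\sqrt M}-o(1),$$
with $C$ independent of $\epsilon$, $M$, and $\kappa$.

For $X\le-M$, the same argument applies with $\beta$ and $|\lambda_1|$ in place of $\alpha$ and $\lambda_n$. By the choice of $\alpha$ and $\beta$, the required bound holds in both cases once $\epsilon$ is small and $M$ is large.

Suppose now that $|X|<M$. Then $h=\kappa$ on $[X-c_0,X]$, so $R_X(y)\ge\kappa c_0^2/2$ for $y\le-c_0$. By (13), $E_kR_X(Y^+)\ge\kappa c_0^3/2$. Taking $\kappa$ large proves (14).

*Step 3: the iterates leave.* For large $K$, let $\tau$ be the smaller of $2K$ and the first $k\ge K$ at which $G_k$ fails or $x_k\notin\mathbb B$. For $K\le k<\tau$, we have $|X_k|\le CK^{2b}$ and hence $S(X_k)\ge cK^{-2b\alpha}$. By (14),
$$cK^{-2b\alpha}E[\tau-K]\le E\sum_{k=K}^{\tau-1}\big[\phi(X_k+Y_k^+)-\phi(X_k)\big].\tag{15}$$

If $k+1<\tau$, then (3) and (8) give $X_{k+1}\le X_k+Y_k^+$, so $\phi(X_k+Y_k^+)\le\phi(X_{k+1})$. When the sum in (15) is nonempty, it is therefore at most $\phi(X_{\tau-1}+Y_{\tau-1}^+)-\phi(X_K)$. Since $|\phi(z)|\le C(1+|z|)^{1+\beta}$, this is at most
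$$C\Big(K^{2b}+\max_{K\le k<2K}\|\xi_k\|^2\Big)^{1+\beta}.$$
The $\xi_k$ are uniformly sub-Gaussian, so the expectation is $O(K^{2b(1+\beta)})$. Markov's inequality now gives
$$\operatorname{Prob}[\tau=2K]\le CK^{b(2+2\alpha+2\beta)-1}\to0.$$
Almost surely on the event $\{x_k\to\hat x\}$, we have $\tau=2K$ for all large $K$. By Fatou's lemma, that event has probability zero. □

**Proof of Theorem 2(ii).** The case $a<1$ follows from Theorem 1(ii). Let $1\le a<a^*$, which forces $T>0$. Fix $b$ with $1/(2+\chi)<b<b_a\le1/2$. Choose $\alpha,\beta>0$ such that
$$T_0:=\max\{2\alpha/\lambda_n,\,2\beta/|\lambda_1|\}<T,\qquad b(2+2\alpha+2\beta)>1.$$

*Step 1: the solver.* Let
$$\Gamma_k=\{s_k+\sigma_kr\,u\mid 0\le r\le k^b,\ u\in\{u_k^+,u_k^-\}\}.$$
Among the points of $\Gamma_k$ that satisfy (3), the solver returns one with the largest value of $f_{N_k}$.

On $G_k$, for large $k$, every point of $\Gamma_k$ satisfies (2), because $b<b_a$. Put $B_k=\frac12\min\{\lambda_n,|\lambda_1|\}k^{2b}$. By Lemma 1(iii), inequality (7), and continuity, the scaled excess takes every value in $[-B_k,B_k]$ on $\Gamma_k$.

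Let $\tilde X_k=2e_k(x_{k-1})/\sigma_k^2$. If $\tilde X_k\ge-B_k$, the rule applies and
$$X_k\ge\min\{\tilde X_k,B_k\},\qquad D_k'VD_k=(1+o(1))|X_k|/\lambda,\tag{16}$$
where $\lambda=\lambda_n$ if $X_k\ge0$ and $\lambda=|\lambda_1|$ otherwise.

*Step 2: a drift inequality.* For $M\ge1$, let $h(z)=\alpha/(M+z)$ for $z\ge0$ and $h(z)=\beta/(M+|z|)$ for $z<0$. Then $S(z)$ equals $(1+z/M)^{-\alpha}$ and $(1+|z|/M)^\beta$, respectively. We claim that, for a large $M$ and all large $k$ at which (16) holds,
$$E_kR_{X_k}(Y_k^-)\le E_kY_k^-.\tag{17}$$

We drop the index $k$, put $A=M+|X|$, and let $\epsilon\in(0,1/2)$. By (16),
$$E_k(Y^-)^2\le(4+\epsilon)t_k|X|/\lambda+C/\epsilon,\qquad E_k|Y^-|^j\le C_jA^{j/2}\quad(j\ge1).$$

On $[X-\epsilon A,X+\epsilon A]$ we have $h\le\gamma/((1-\epsilon)A)$. Here $\gamma=\alpha$ if $X>\epsilon A$, $\gamma=\beta$ if $X<-\epsilon A$, and $\gamma=\max\{\alpha,\beta\}$ if $|X|\le\epsilon A$. In all three cases, (12) gives
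$$E_k\big[R_X(Y^-);|Y^-|\le\epsilon A\big]\le\frac{2\gamma t_k}{\lambda}\frac{|X|}A+C\epsilon+\frac C{\epsilon M}\le t_kT_0+C\epsilon+\frac C{\epsilon M}.$$

For $|y|>\epsilon A$, the formula for $S$ gives
$$R_X(y)\le|y|(A+|y|)^{\alpha+\beta}\le C_\epsilon|y|^{1+\alpha+\beta}.$$
By the moment bounds, these values contribute at most $C_\epsilon/M$ to the expectation. None of the constants depends on $M$. Since $T_0<T$, inequality (17) follows from (9) by taking $\epsilon$ small and then $M$ large. We now fix $M$.

*Step 3: truncation.* Define
$$\phi_k(z)=\int_z^\infty\max\{S(u)-S(B_k),0\}\,du.$$
This function is nonnegative and nonincreasing, and it vanishes for $z\ge B_k$. Its derivative is absolutely continuous, and its second derivative is at most that of $\phi$ almost everywhere. Hence
$$\phi_{k+1}(X+y)-\phi_{k+1}(X)\le-\max\{S(X)-S(B_{k+1}),0\}\,y+S(X)R_X(y).$$
By (17) and $0\le E_kY_k^-\le C$,
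$$E_k\phi_{k+1}(X_k+Y_k^-)\le\phi_{k+1}(X_k)+CS(B_{k+1}).$$

We also have $|X_k|\le Ck^{2b}$ and $S(B_k)-S(B_{k+1})\le CS(B_k)/k$. Therefore $\phi_{k+1}(X_k)-\phi_k(X_k)\le Ck^{2b-1}S(B_k)$. Since $2b<1$, these bounds combine to give
$$E_k\phi_{k+1}(X_k+Y_k^-)\le\phi_k(X_k)+Ck^{-2b\alpha}.\tag{18}$$

*Step 4: the iterates stay.* Let $\bar x\in\mathbb B$ satisfy $f(\bar x)>f(0)$. Since $\sigma_k^2B_k\to0$, the event that $G_{k_0}$ occurs and $\tilde X_{k_0}\ge B_{k_0}$ has probability tending to one as $k_0\to\infty$. We work on this event, on which $\phi_{k_0}(X_{k_0})=0$.

Let $\tau$ be the first $k>k_0$ at which $G_k$ fails or $X_{k-1}+Y_{k-1}^-<-B_k$. By (8) and induction, the rule applies at every stage $k<\tau$. For $k_0<k<\tau$, inequalities (8) and (16) give $\phi_k(X_k)\le\phi_k(X_{k-1}+Y_{k-1}^-)$.

Set $Z_{k_0}=0$ and
$$Z_k=k^{-2b(1+\beta)}\phi_k(X_{k-1}+Y_{k-1}^-),\qquad k_0<k\le\tau.$$
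By (18), on $\{k<\tau\}$,
$$E_kZ_{k+1}\le Z_k+Ck^{-b(2+2\alpha+2\beta)}.$$

Since $\phi_k(-B_k)\ge ck^{2b(1+\beta)}$ for large $k$, stopping for the second reason forces $Z_\tau\ge c$. Optional stopping and Markov's inequality give
$$\operatorname{Prob}[\tau<\infty]\le C\sum_{k\ge k_0}\big(N_k^{-2}+k^{-b(2+2\alpha+2\beta)}\big),$$
which tends to zero as $k_0\to\infty$. On $\{\tau=\infty\}$, we have $x_k\in\Gamma_k$ for all $k\ge k_0$, and so $x_k\to\hat x$. □
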